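# Stretched-exponential firing rates above the critical roughness: a second threshold in first passage through a fluctuating boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy integrate-and-fire neuron fires when a diffusion first meets a boundary shaped by the stimulus. Taillefumier and Magnasco found a transition when the Hölder exponent $H$ of this boundary crosses $1/2$. They located it through the tail of the distribution of firing rates, which they reported to be exponential for $H>1/2$ and stretched exponential for $H<1/2$. We determine this tail for $1/2<H<1$. We consider a leaky neuron with reset and a class of Gaussian boundaries that includes theirs, away from the times at which theirs are pinned. The probability over stimuli that the rate exceeds a large value $x$ lies between $\exp(-Cx^{4H-2})$ and $\exp(-cx^{4H-2})$. For stationary ergodic boundaries in the class, the same bounds hold almost surely for the time histogram of a single infinitely long stimulus. An exponential bound is therefore impossible for $H<3/4$, and the law $e^{-b\sqrt x}$ occurs inside the smooth phase, at $H=5/8$. When the integrated input is a fractional Brownian motion, we identify the constant in the exponent at each fixed time. It involves one number describing the neuron and a variational constant that depends only on $H$ and diverges like $1/(H-1/2)$.

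*Abbreviations:* fBm, fractional Brownian motion; PSTH, peristimulus time histogram.

---

A Brownian particle started below a fixed level reaches it at a random time whose density is smooth and bounded. If the level moves, the density acquires peaks, because a falling boundary sweeps up whatever lies just beneath it. When the motion of the boundary is drawn at random and then frozen, the heights of these peaks have a distribution, and one may ask how fast its tail decays.

The question arises in neural coding. Repeating one stimulus many times and binning the spikes gives the PSTH, whose peaks mark the moments at which a neuron fires reliably. Taillefumier and Magnasco [1] simulated a neuron driven by frozen Gaussian stimuli of adjustable Hölder exponent $H$ and studied the distribution function $F$ of the bin heights. They reported
$$1-F(x)\approx e^{-ax}\quad (H>1/2),\qquad 1-F(x)\approx e^{-b\sqrt x}\quad (H<1/2).$$
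The vanishing of the fitted coefficient $a$ is their quantitative evidence for a transition at $H=1/2$.

Rigorous work has mostly concerned the existence of a density. It exists and is continuous for $H>1/2$ [2, 3], and bounds on it are available for more regular deterministic boundaries [4]. For a frozen Brownian boundary the passage law is singular [5]; an earlier result of this kind is [6]. The long-time survival probability under a frozen Brownian boundary is studied in [7]. We know of no earlier rigorous determination of the tail of the rate. We show that its exponent is $4H-2$ throughout the smooth phase, so the change from stretched-exponential to exponential decay takes place at $H=3/4$.

## First passage through a falling boundary

We measure the voltage from threshold, in units where the internal noise has unit intensity:
$$dV_t=-\alpha V_t\,dt+dW_t+dJ(t),\qquad V_0=v_0<0. \tag{1}$$
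Here $\alpha\ge0$, $W$ is a standard Brownian motion and $J$ is the integrated input. When $V$ reaches $0$ the neuron spikes and $V$ is reset to $-\Delta$. By $\Delta=\infty$ we mean that the neuron is removed after one spike, which is the classical first-passage problem.

Following [1], write $V=U-L$, where $dL=-\alpha L\,dt-dJ$. Between spikes $U$ is an Ornstein–Uhlenbeck process, and spikes are its passages through the barrier $L$. If $L$ is locally Hölder with exponent above $1/2$, the expected spike count has a density $R(t)$, the *firing rate*. Let $R_\delta(t)$ be its mean over $[t-\delta,t]$, with $R_0=R$. This is the PSTH with bin width $\delta$ after infinitely many repetitions.

We use $P,E$ for the internal noise and $\mathbb P,\mathbb E$ for the stimulus. For one stimulus, $R$ is bounded on each interval $[1,T]$ (Lemma 4). A tail law must therefore refer to an ensemble of stimuli or to a stimulus of unbounded duration, and we treat both.

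The following heuristic explains the exponent; proofs are in the Appendix. A boundary falling at speed $x$ through walkers of unit density absorbs them at rate $x$. The fall must last a time of order $x^{-2}$, because over shorter times diffusion dominates. The boundary thus drops by $x^{-1}$ in an interval over which it typically moves by $x^{-2H}$. This is a fluctuation of $x^{2H-1}$ standard deviations, and its cost is $x^{4H-2}$.

The walkers must also not have been absorbed beforehand. At each earlier lag $s$, the boundary must have stood well above the diffusive distance $\sqrt s$. This costs about $s^{1-2H}$ per dyadic scale. For $H>1/2$ these costs form a geometric series dominated by $s=x^{-2}$, so the order of the total is unchanged.

## Results

Fix a smooth $\beta:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For a continuous Gaussian barrier $L$ on $\mathbb R$, and constants $A>0$ and $t_0\in(0,\frac12]$, consider two conditions.

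**(G1)** $\mathbb E L(s)^2\le A$ and $\mathbb E(L(s)-L(s'))^2\le A|s-s'|^{2H}$ for all $s,s'$.

**(G2) at time $t$.** For each $\lambda\in(0,t_0]$, the Cameron–Martin space of $L$ contains a function $h$ with $|h|\le1$, norm $\|h\|\le A\lambda^{-H}$, and $h(u)=\beta((u-t)/\lambda)$ on $[t-t_0,t]$.

The first condition says that $L$ is no rougher than $H$, and the second that it is no smoother. The periodic barriers of [1] satisfy (G1), and satisfy (G2) at distance at least $t_0$ from the multiples of the period, where they are pinned. The stationary barrier generated by an fBm input satisfies both at all times. We check this in the Appendix.

**Theorem 1.** *Let $1/2<H<1$, $\alpha>0$ and $\Delta<\infty$, and let $L$ satisfy (G1). There are $c,C,x_0>0$, depending only on $H,\alpha,\Delta,v_0,A,t_0$, such that*
$$\exp(-Cx^{4H-2})\ \le\ \mathbb P\big(R_\delta(t)>x\big)\ \le\ \exp(-cx^{4H-2}) \tag{2}$$
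*for all $x\ge x_0$, all $0\le\delta\le cx^{-2}$, and all $t\ge1$ at which (G2) holds. The upper bound does not require (G2).*

*If $L$ is also stationary and ergodic and satisfies (G2), then almost surely, for all such $x$ and $\delta$, the lower and upper limits as $T\to\infty$ of*
$$T^{-1}\operatorname{Leb}\{t\in[1,T]:R_\delta(t)>x\}$$
*lie between the same two bounds.*

In particular $R(t)$ has moments of every order, as stated in [1]. However, $\mathbb E e^{aR(t)}=\infty$ for every $a>0$ when $1/2<H<3/4$. Averaging (2) over a period gives bounds of the same form for the expected histogram of the barriers of [1].

For fractional input the constant can be identified. Let $f$ be locally Hölder on $[0,\infty)$ with exponent above $1/2$, and let $f(0)=0$. We read $f(s)$ as the height of the boundary a time $s$ before the observation. Let $\pi_f(b,z)$ be the density at time $b$ of the first passage of $z+W$ through $u\mapsto f(b-u)$, with $\pi_f(b,z)=0$ if $z\ge f(b)$. Put
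$$\Phi_b(f)=\int\pi_f(b,z)\,dz,\qquad \Phi(f)=\lim_{b\to\infty}\Phi_b(f).$$
Thus $\Phi(f)$ is the flux that the boundary draws from walkers of unit density released in the remote past. For $\varphi\in L^2(0,\infty)$, let
$$\mathcal I\varphi(s)=n_H\int_0^\infty\big(u^{H-1/2}-(u-s)_+^{H-1/2}\big)\varphi(u)\,du .$$
The constant $n_H$ is chosen so that $\mathcal I$ maps white noise to a standard fBm [8]. Define
$$c_H=\inf\big\{\tfrac12\|\varphi\|_2^2:\ \Phi(\mathcal I\varphi)\ge1\big\}.$$
Finally, let $D_t$ be the supremum, over all continuous inputs, of the essential supremum of the density of $V_t$.

**Theorem 2.** *Let $1/2<H<1$, $\alpha\ge0$ and $0<\Delta\le\infty$. Let $J(t)=mt+\kappa X(t)$, where $m\in\mathbb R$, $\kappa>0$ and $X$ is a standard fBm of index $H$. For every $t>0$, both $c_H$ and $D_t$ are finite and positive, and*
$$\lim_{x\to\infty}x^{-(4H-2)}\log\mathbb P\big(R(t)>x\big)=-\frac{c_H}{\kappa^2D_t^{\,4H-2}}. \tag{3}$$
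*For $H\in(\frac12,\frac34]$, the product $(H-\frac12)c_H$ lies between two positive absolute constants. If $\Delta=\infty$, then $D_t^{-2}=\pi(1-e^{-2\alpha t})/\alpha$, read as $2\pi t$ when $\alpha=0$.*

For example, the first-passage density $\rho$ of a Brownian motion through the frozen boundary $1-\kappa X$ satisfies
$$\log\mathbb P(\rho(t)>x)\sim-c_H\,\kappa^{-2}(2\pi t)^{2H-1}x^{4H-2}.$$

## Discussion

These results set a limit on the tail criterion of [1]. The asymptotic linear coefficient $\lim_{x\to\infty}-x^{-1}\log\mathbb P(R(t)>x)$ is zero for $1/2<H<3/4$ and infinite for $3/4<H<1$. Its vanishing does not signal the loss of a density. What marks $H=1/2$ is that the exponent $4H-2$ tends to zero while $c_H$ diverges.

Formula (3) also separates the roles of stimulus and neuron. The leak, the reset and the elapsed time enter only through $D_t$, and the mean input does not enter at all. In the proof, the stimulus first concentrates the voltage distribution at negligible cost. It then pays the leading cost in one final fall of the boundary. Optimal-fluctuation arguments of this general type have been used for other functionals of fBm [9].

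Our statements are asymptotic in $x$ and require bins no wider than a multiple of $x^{-2}$. They do not contradict a fit over a finite range of counts, nor the transition at $H=1/2$ itself. We prove nothing for $H\le1/2$. We have no closed form for $c_H$, or for $D_t$ in the presence of reset.

## Appendix: Proofs

Fix $\gamma\in(1/2,H)$. Write $p_s$ for the centered Gaussian density of variance $s$, and $B$ for a standard Brownian motion. A *profile* is a locally $\gamma$-Hölder function $f$ with $f(0)=0$. Its Hölder seminorm on $[0,b]$ is $[f]_b$, and its rescaling is $f^x(\sigma)=xf(\sigma/x^2)$. Constants $c,C$ may change from line to line.

We use standard facts on Gaussian measures [10]: Gaussian tails for seminorms, the large deviation upper bound for small multiples of a Gaussian process, and the Cameron–Martin formula. The last, combined with Hölder's inequality, gives for any event $\mathcal E$, Cameron–Martin shift $S$ and $\theta>1$,
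$$\mathbb P(\mathcal E+S)\ge\mathbb P(\mathcal E)^{\theta/(\theta-1)}e^{-\theta\|S\|^2/2}. \tag{4}$$

### The Boundary Flux

We rely on the following result [3, Theorem 1 and Eq. 3.31]. Let $\ell$ be $\gamma$-Hölder and $z<\ell(0)$. The first passage of $z+W$ through $\ell$ has a continuous density $\rho$. It equals half the inward derivative, at the boundary, of the density of surviving paths. With $k(u,y)=y\,p_u(y)/u$, it solves
$$\rho(u)=k(u,\ell(u)-z)-\int_0^uk\big(u-w,\ell(u)-\ell(w)\big)\rho(w)\,dw. \tag{5}$$
Reversing time in the derivative formula gives a version of Durbin's formula [11]:
$$\frac{\pi_f(b,z)}{p_b(z)}=\lim_{h\downarrow0}\frac1{2h}P\big(\text{the bridge from }(0,-h)\text{ to }(b,z)\text{ stays below }f\big). \tag{6}$$

**Lemma 1.**

*(i) $\pi_f(b,z)=x^2\pi_{f^x}(x^2b,xz)$ and $\Phi_b(f)=x\,\Phi_{x^2b}(f^x)$. Also $\Phi_b(0)=(2\pi b)^{-1/2}$.*

*(ii) The ratio $\pi_f(b,z)/p_b(z)$ is nondecreasing in $f$ and nonincreasing in $z$.*

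*(iii) On $\{[f]_b\le M\}$ with the uniform norm, $\Phi_b$ is bounded and uniformly continuous, and $f\mapsto\pi_f(b,z)$ is continuous wherever $z<f(b)$. If $b'\le b$ and $z\le\min_{[0,b']}f-d$ with $d>0$, then $\pi_f(b',z)\le C(M,b)/d^2$.*

*(iv) For $a<b$,*
$$\pi_f(b,z)=\int\pi_f(a,y)\,q_f(y,z)\,dy,$$
*where $q_f(y,\cdot)$ is the density of $y+B_{b-a}$ on the event that $y+B_{s-a}<f(s)$ for $a\le s\le b$. Hence $\Phi_b(f)$ is nonincreasing in $b$. Moreover, for continuous $g$,*
$$\int\pi_f(a,y)\,P\big(y+B_{s-a}<g(s)\ \forall s\ge a\big)\,dy\ \ge\ \Phi_a(f)\,P\big(B_s<g(s)\ \forall s\ge a\big). \tag{7}$$

*Proof.* Part (i) is Brownian scaling together with the formula for a constant boundary. Part (ii) follows from (6).

For (iii), take $\ell(u)=f(b-u)$. The kernel in (5) is bounded by $M(u-w)^{\gamma-3/2}$. Since $\gamma>1/2$, the Neumann series converges absolutely, uniformly in $f$, for any source of size $O(u^{-1/2})$.

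Integrating (5) over $z<\ell(0)$ replaces the source by $p_u(\ell(u)-\ell(0))$. The integral of its absolute value is at most $2p_u(0)$, which justifies termwise integration. Each term of the series is continuous in $f$ by dominated convergence, and the Hölder ball is compact. For fixed $z<f(b)$ the source is bounded, locally uniformly in $f$, and the same argument applies. The last assertion follows from $k(u,y)\le C/y^2$ for $y>0$.

The identity in (iv) is the Markov property, with the killed kernel read backward in time. It holds pointwise because both sides are continuous in the passage time. Inequality (7) is Chebyshev's association inequality for the measure $p_a(y)\,dy$. Indeed, $\pi_f(a,y)/p_a(y)$ and the survival probability are both nonincreasing in $y$. ∎

### Backward Coordinates

Let $\rho(u,v;t)$ be the density at $t$ of the next spike, given $V_u=v$. Let $\tau_1<\tau_2<\dots$ be the spike times. The firing rate is
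$$R(t)=\rho(0,v_0;t)+\sum_jE\big[\rho(\tau_j,-\Delta;t);\ \tau_j<t\big].$$
When $\Delta=\infty$, all terms involving resets are omitted and expectations are restricted to neurons that have not fired.

Fix $t$. For $u\le t$, put $r=t-u$ and define
$$s=\frac{1-e^{-2\alpha r}}{2\alpha},\qquad f_t(s)=\int_u^te^{-\alpha(t-w)}dJ(w)=e^{-\alpha r}L(u)-L(t),\qquad Y=e^{-\alpha r}V_u+f_t(s),$$
with $s=r$ if $\alpha=0$. We call $s$ the *lag* of $u$. Always $s\le r$, and $r\le2s$ for small $s$.

This is Doob's transformation. Between spikes, $Y$ is a Brownian motion in the time $-s$, and a spike occurs when it meets $f_t$. The two clocks have equal speed at $u=t$. The Markov property at time $u$ therefore gives
$$R(t)=E\,\pi_{f_t}(s,Y)+\sum_jE\big[\rho(\tau_j,-\Delta;t);\ u<\tau_j<t\big]. \tag{8}$$

If $\alpha>0$ and $\Delta<\infty$, integrating (1) from the last spike before $u$, or from time $0$, gives
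$$V_u\ge-2\sup_{0\le w\le u}e^{-\alpha(u-w)}|L(w)|-\Delta-|v_0|-\Xi_u . \tag{9}$$
Here $\Xi_u=\sup_{0\le\tau\le u}|\int_\tau^ue^{-\alpha(u-w)}dW_w|$, and $E\,\Xi_u^2\le2/\alpha$ by Doob's inequality in reversed time.

### Density of the Voltage

**Lemma 2.** *$D_t\le C(\alpha,\Delta)\min(t,1)^{-1/2}$. For $u<t$, with $s$ and $Y$ as above,*
$$\sup_yE\,p_s(Y-y)\le D_t. \tag{10}$$
*If $\Delta=\infty$, then $D_t$ has the value stated in Theorem 2.*

*Proof.* We start with (10). Keep the input up to time $u$ and continue it linearly with slope $-a$. As $a\to\infty$, the probability of a spike in $(u,t]$ tends to zero. With spiking suppressed after $u$, the density of $V_t$ would be a translate of $y\mapsto E\,p_s(Y-y)$. So the integral of this continuous function over any interval $I$ is at most $D_t|I|$, which proves (10).

If $\Delta=\infty$, taking $u=0$ shows that $D_t$ is at least the maximum of the free Gaussian density. Killing can only lower that density, so equality holds. If $\Delta<\infty$ and $\alpha=0$, then $V_t$ modulo $\Delta$ is a wrapped Gaussian, and the bound follows.

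Now let $\alpha>0$ and $\Delta<\infty$. Let $V'$ be a second neuron with the same input and independent noise, and put $Z=V-V'$. Between spikes, $dZ=-\alpha Z\,dt+d(W-W')$. A spike replaces $|Z|$ by at most $\max(|Z|,\Delta)$, so it does not increase $\chi(Z)=(|Z|-\Delta)_+^2$. Since $z\chi'(z)\ge2\chi(z)$ and $\chi''\le2$, Itô's formula gives $E\chi(Z_t)\le1/\alpha$. Hence, for every input,
$$\operatorname{Var}V_t\le\Delta^2+1/\alpha .$$

Modulo $\Delta$, the process $\Theta_t=V_t-J(t)+\alpha\int_0^tEV_u\,du$ has no jumps. It satisfies $d\Theta=dW+\mu_t\,dt$, where $\mu_t=-\alpha(V_t-EV_t)$ and $E\mu_t^2\le C$.

Let $\vartheta_r$ be the heat kernel on $\mathbb R/\Delta\mathbb Z$. By Cauchy–Schwarz, $(\vartheta_r')^2\le Cr^{-3/2}\vartheta_r$ for $r\le2$. For $0<\varepsilon<1$, put $M(t)=\sup_yE\,\vartheta_\varepsilon(y-\Theta_t)$. Apply Itô's formula to $\vartheta_{\varepsilon+t-u}(y-\Theta_u)$ on $[t-\tau,t]$, where $\tau=\min(t,1)/2$. The semigroup property gives $E\,\vartheta_{\varepsilon+t-u}(y-\Theta_u)\le M(u)$, so Cauchy–Schwarz yields
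$$M(t)\le C\tau^{-1/2}+C\int_{t-\tau}^t(t-u)^{-3/4}M(u)^{1/2}\,du .$$
The finite number $M^*=\sup_t\min(t,1)^{1/2}M(t)$ thus satisfies $M^*\le C+C\sqrt{M^*}$, and is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ bounds the density of $V_t$ modulo $\Delta$, and hence that of $V_t$. ∎

Let $q^J(u,v;t,y)$ be the transition density of the voltage on the event that there is no spike in $(u,t]$. A version of the density of $V_t$ is
$$\nu^J(t,y)=q^J(0,v_0;t,y)+\sum_jE\big[q^J(\tau_j,-\Delta;t,y);\ \tau_j<t\big].$$

**Lemma 3.** *For $u<t$ and $v,y<0$, the kernel $q^J$ is positive and jointly lower semicontinuous in $(J,u,v,t,y)$, with $J$ in the locally uniform topology. The density $\nu^J(t,y)$ is jointly lower semicontinuous in $(J,t,y)$.*

*Proof.* The kernel is a Gaussian density times the probability that a bridge stays strictly below a continuous curve. This probability is positive, and it is lower semicontinuous by Fatou's lemma.

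Let $J_n\to J$. The trajectory following a reset depends continuously on the input and on the reset time. Almost surely, a Brownian path crosses a continuous boundary immediately after first touching it [12, Lemma 6.2]. By induction, each finite $\tau_j$ is therefore almost surely the limit of the corresponding spike times for $J_n$. Fatou's lemma concludes the proof. ∎

### Deterministic Bounds on the Firing Rate

**Lemma 4.** *Let $0<N<N'$ and suppose that $[f_t^x]_{N'}\le M$. If $x$ is large enough, depending only on $M,N',\alpha,\Delta$ and a positive lower bound for $t$, then*
$$R(t)\le(1-N/N')^{-1/2}D_t\,x\,\Phi_N(f_t^x)+C(M,N',\Delta).$$

*Proof.* Use (8) at lag $s=N'/x^2$, and put $a=N/x^2$. By Lemma 1(iv), the first term is at most
$$\int\pi_{f_t}(a,y)\,E\,p_{s-a}(Y-y)\,dy .$$
Since $p_{s-a}\le(1-a/s)^{-1/2}p_s$, inequality (10) and scaling give the stated main term.

Consider a walker reset during $(u,t)$. In rescaled coordinates it starts at least $\Delta x/4$ below every value taken by the boundary in this window. By Lemma 1(i) and (iii), $\rho(\tau_j,-\Delta;t)\le C/\Delta^2$. Its probability of firing again before $t$ is at most $P(\max_{[0,N']}B\ge\Delta x/4)\le1/2$. The expected number of spikes in the window is therefore at most $2$, which bounds the second term of (8). ∎

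**Lemma 5.** *Fix $N,b,K,D>0$, a profile $F$ on $[0,N]$ and a continuous function $g$ on $[N,\infty)$. Along a sequence $x\to\infty$, suppose we are given inputs and times $t$ such that:*

*(a) $f_t^x\ge F_x$ on $[0,N]$, for profiles $F_x$ that converge uniformly to $F$ with $[F_x]_N$ bounded;*

*(b) $f_t^x(\sigma)\ge\min(g(\sigma),Kx)$ for $N\le\sigma\le bx^2$;*

*(c) at lag $b$, the density of $Y$ is at least $D$ on $[-K,K]$.*

*Then*
$$\liminf\frac{R(t)}x\ \ge\ D\,\Phi_N(F)\Big[P\big(B_\sigma<g(\sigma)\ \forall\sigma\ge N\big)-P\big(\max_{[0,b]}|B|\ge K\big)\Big].$$

*Proof.* By (8) and (c), $R(t)\ge D\int_{-K}^K\pi_{f_t}(b,z)\,dz$. Apply Lemma 1(iv) at lag $N/x^2$ and rescale. Monotonicity, (a) and (b) then give
$$\frac{R(t)}x\ge D\int\pi_{F_x}(N,y)\Big[P\big(y+B_{\sigma-N}<g(\sigma)\ \forall\sigma\ge N\big)-P\big(\max_{[0,bx^2]}|y+B|\ge Kx\big)\Big]_+dy .$$
For fixed $y$, the last probability tends to $P(\max_{[0,b]}|B|\ge K)$. Now use Lemma 1(iii), Fatou's lemma and (7). ∎

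### Gaussian Barriers: Proof of Theorem 1

*Upper bound.* Let $\mathcal G$ be the event that, on $[t-5x^{-2},t]$, the Hölder seminorm of $L$ is at most $x^{2\gamma-1}$ and $|L|\le x$. By (G1) and Kolmogorov's criterion, both $\sup|L|$ and $x^{2(H-\gamma)}$ times this seminorm have Gaussian tails, uniformly in $t$ and $x\ge1$. Hence
$$\mathbb P(\mathcal G^c)\le C\exp(-cx^{4H-2}).$$
On $\mathcal G$ we have $[f_{t'}^x]_2\le C$ for every $t'\in[t-x^{-2},t]$. Lemmas 1(iii), 2 and 4, with $N=1$ and $N'=2$, give $R(t')\le Cx$ throughout this interval. Replacing $x$ by $x/C$ proves the upper bound.

*Lower bound.* Let $\mathcal E$ be the event that $\sup_{w\le t}e^{-\alpha(t-w)}|L(w)|\le M$ and that the Hölder seminorm of $L$ on $[t-t_0,t]$ is at most $M$. By (G1) we can fix $M$, independently of $t$, so that $\mathbb P(\mathcal E)\ge1/2$.

Put $\lambda_j=2^jx^{-2}$ and $a_j=2^{j\gamma}/x$. Let $j_*$ be the first $j\ge1$ with $a_j\ge1$. Since $\gamma>1/2$, $\lambda_{j_*}\to0$ as $x\to\infty$. Let $h_j$ be the function given by (G2) for $\lambda_j$, and set
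$$S=-\sum_{j=1}^{j_*}a_jh_j .$$
Then $|S|\le7$, and since $\gamma<H$,
$$\|S\|\le Ax^{2H-1}\sum_j2^{j(\gamma-H)}\le Cx^{2H-1}.$$
By (4), $\mathbb P(\mathcal E+S)\ge\exp(-Cx^{4H-2})$.

Take $L\in\mathcal E$ and $t'\in[t-x^{-2},t]$. We check the hypotheses of Lemma 5 for the barrier $L+S$ at time $t'$, with
$$N=2,\qquad F=0,\qquad g(\sigma)=\sigma^\gamma/4,\qquad K=1/4 .$$

The contribution of $L$ to $f_{t'}(s)$ is at most $M_1s^\gamma$ in absolute value for small $s$, with $M_1$ a constant. On $[t-t_0,t]$ the function $S$ is nonpositive and attains its minimum at $t'$. Its contribution is therefore at least
$$S(u)-S(t')\ \ge\sum_{j\le j_*:\ \lambda_j\le t-u}a_j\ \ge\ 0 .$$
This proves (a), with $F_x(\sigma)=-M_1x^{1-2\gamma}\sigma^\gamma$. For $\sigma\ge2$ it also gives
$$f_{t'}^x(\sigma)\ge\min(\sigma^\gamma/2,\,x)-M_1x^{1-2\gamma}\sigma^\gamma .$$

Fix $b\le t_0/8$ so small that $M_1b^\gamma\le1/2$ and the bracket in Lemma 5 is positive. This is possible because the first probability in that bracket is positive. For large $x$, (b) holds and $1/2\le f_{t'}(b)\le8$.

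For (c), inequality (9) and Lemma 2 provide constants $M_2,\eta>0$ with
$$P(-M_2\le V_{t-t_0}\le-\eta)\ge1/4 .$$
Let $u$ be the time of lag $b$ from $t'$. For large $x$, $S$ vanishes on $[t-t_0,u]$, so the input on this interval ranges over a fixed compact set. The values $|Y|\le1/4$ correspond to values of $V_u$ in a fixed compact subset of $(-\infty,0)$. By Lemma 3, $q^J$ has a positive minimum over these sets. This gives (c) with a constant $D>0$.

Lemma 5 applies to every sequence of choices of $L,t,t'$. Hence, for all large $x$, we have $R>cx$ throughout $[t-x^{-2},t]$ on $\mathcal E+S$. Replacing $x$ by $x/c$ proves the lower bound.

*A single stimulus.* If $L$ is stationary, translate $S$ together with $t$. The events $\mathcal G$ and $\mathcal E+S$ are then time translates of fixed events. Birkhoff's theorem, applied to these events for integer $x$, gives the almost sure statement after adjusting the constants. ∎

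### Two Families of Barriers

The barriers of [1] have period $T$. Up to a constant amplitude, they are
$$L=l-\sum_{n\ge1}\sum_k2^{-n(H-1/2)}\xi_{n,k}\psi_{n,k},$$
with independent standard Gaussians $\xi_{n,k}$. The preprint prints the opposite sign in the exponent; the sign used here is the one that gives regularity $H$.

The function $\psi_{n,k}$ is supported on a dyadic interval $[a,a+2d]$, where $d=2^{-n}T$. It solves $\psi''=\alpha^2\psi$ on each half, and its midpoint value is $(\tanh(\alpha d)/2\alpha)^{1/2}\asymp2^{-n/2}$. At most two functions per level contribute to an increment, so
$$\mathbb E(L(s)-L(s'))^2\le C\sum_n2^{-2nH}\min(1,2^n|s-s'|)^2\le C|s-s'|^{2H}.$$
The variance of $L(s)$ is bounded in the same way, which proves (G1).

Let $h$ be the periodized bump of width $\lambda$ centered at $t$, where $t$ is at distance at least $t_0$ from $T\mathbb Z$. Expanding $h$ in this Schauder basis gives
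$$\|h\|^2\le C\sum_{n,k}d^{-2H}\Big(h(a+d)-\frac{h(a)+h(a+2d)}{2\cosh\alpha d}\Big)^2 .$$
A level with $d\ge\lambda$ has $O(1)$ nonzero brackets, each of size $O(1)$. A level with $d<\lambda$ has $O(\lambda/d)$ nonzero brackets, each of size $O(d^2/\lambda^2)$. The sum is $O(\lambda^{-2H})$, which proves (G2).

The input $mt+\kappa X(t)$ generates a stationary fractional Ornstein–Uhlenbeck barrier. Its spectral density is proportional to $|\omega|^{1-2H}/(\alpha^2+\omega^2)$ [13], so it is ergodic and satisfies (G1). For $h=\beta((\cdot-t)/\lambda)$,
$$\|h\|^2=C\int|\hat h(\omega)|^2(\alpha^2+\omega^2)|\omega|^{2H-1}d\omega\le C\lambda^{-2H},$$
which proves (G2).

### The Variational Constant

The kernel of $\mathcal I$ is nonnegative and nondecreasing in $s$. By Cauchy–Schwarz, $|\mathcal I\varphi(s)-\mathcal I\varphi(s')|\le\|\varphi\|_2|s-s'|^H$.

*Upper bound on $c_H$.* Let $\varphi_*(u)=u^{\gamma-H-1/2}\mathbf 1_{\{u\ge1/2\}}$. Then $\|\varphi_*\|_2^2\le1/(H-\gamma)$, and for $\sigma\ge1$,
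$$\mathcal I\varphi_*(\sigma)\ge n_H\int_0^\sigma u^{H-1/2}\varphi_*(u)\,du\ge\tfrac14n_H\sigma^\gamma . \tag{11}$$
Use Lemma 1, inequality (7), and the positive correlation of decreasing events of Brownian motion [7, Fact 2.1] on dyadic time blocks. This gives
$$a:=\Phi(\mathcal I\varphi_*)\ge(2\pi)^{-1/2}\prod_{j\ge0}P\Big(\max_{[0,2]}B<\tfrac14n_H2^{j(\gamma-1/2)}\Big)\ge e^{-C/(\gamma-1/2)} .$$
Here $C$ is uniform for $H\le3/4$, where $n_H$ is bounded below.

The rescaled profile $(\mathcal I\varphi_*)^a$ has flux $1$ and is the image under $\mathcal I$ of a function of norm $a^{1-2H}\|\varphi_*\|_2$. Thus $c_H<\infty$. Choosing $\gamma=(H+\frac12)/2$ gives $c_H\le C/(H-\frac12)$ for $H\le3/4$.

*Lower bound on $c_H$.* By (6) and Prékopa's theorem [14], $\pi_{\theta f}(b,z)$ is log-concave in $(\theta,z)$. Its marginal $\Phi_b(\theta f)$ is therefore log-concave in $\theta$. Log-concavity in the boundary is also used in [7]. The Neumann series in Lemma 1 gives
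$$\Phi_b(\theta f)=(2\pi b)^{-1/2}\big(1+\theta\Lambda_b(f)+O(\theta^2)\big),\qquad \Lambda_b(f)=\sqrt{\frac b{2\pi}}\int_0^b\frac{f(s)\,ds}{s^{3/2}\sqrt{b-s}} .$$
By concavity, $\log\Phi_b(f)\le-\frac12\log(2\pi b)+\Lambda_b(f)$.

For $s<s'$ we have $0\le\mathbb E X(s)X(s')\le\frac32s\,s'^{\,2H-1}$. Hence $\operatorname{Var}\Lambda_1(X)\le C/(2H-1)$. Self-similarity and Cauchy–Schwarz then give
$$\Lambda_b(\mathcal I\varphi)\le Cb^{H-1/2}(2H-1)^{-1/2}\|\varphi\|_2 .$$
If $\Phi(\mathcal I\varphi)\ge1$, then $\Phi_b(\mathcal I\varphi)\ge1$ for every $b$. Taking $\log b=1/(H-\frac12)$ yields $\|\varphi\|_2^2\ge c/(2H-1)$. Thus $c_H\ge c/(2H-1)$ for all $H\in(\frac12,1)$.

### Fractional Input: Proof of Theorem 2

Lemma 2 and the preceding section prove every assertion except (3). The positivity of $D_t$ is part of Lemma 3.

*Upper bound.* Fix $N\ge2$, and put $\eta=1/N$ and $N'=N^2$. The process
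$$Z_x(\sigma)=\kappa x\big(X(t)-X(t-\sigma/x^2)\big)$$
has the law of $\varepsilon X$, where $\varepsilon=\kappa x^{1-2H}\to0$. The event $[Z_x]_{2N'}>M$ has probability at most $C\exp(-c_1M^2/\varepsilon^2)$, with $c_1>0$ depending on $N$.

Off this event, integration by parts in the definition of $f_t$ shows that $[f_t^x]_{N'}$ is bounded and that $f_t^x-Z_x\to0$ uniformly on $[0,N']$. Both statements hold uniformly over the paths concerned. By Lemmas 4 and 1(iii), for large $x$,
$$R(t)>\frac{D_tx}{1-\eta}\quad\Longrightarrow\quad\Phi_N(Z_x)\ge1-\eta .$$

The set $\{z:z(0)=0,\ [z]_{2N'}\le M,\ \Phi_N(z)\ge1-\eta\}$ is closed in the uniform norm. Apply the Gaussian large deviation upper bound to it and let $M\to\infty$. We obtain
$$\limsup_{x\to\infty}\varepsilon^2\log\mathbb P\Big(R(t)>\frac{D_tx}{1-\eta}\Big)\le-c^{(N)},\qquad c^{(N)}=\inf\big\{\tfrac12\|\varphi\|_2^2:\Phi_N(\mathcal I\varphi)\ge1-\eta\big\}.$$

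We have $c^{(N)}\le c_H$, so near-minimizers $\varphi_N$ are bounded in $L^2$. Along a subsequence realizing $\liminf c^{(N)}$, they converge weakly to some $\varphi$. Then $\mathcal I\varphi_N\to\mathcal I\varphi$ locally uniformly, with locally bounded Hölder seminorms. For every $b$, Lemma 1(iii) and (iv) give
$$\Phi_b(\mathcal I\varphi)\ge\limsup_N\Phi_N(\mathcal I\varphi_N)\ge1 .$$
Thus $\Phi(\mathcal I\varphi)\ge1$, and weak lower semicontinuity of the norm gives $c^{(N)}\to c_H$. This proves the upper bound in (3).

*Lower bound.* Fix a small $\eta>0$. We first choose the slow part of the input. Take a continuous $J_0$ with $J_0(0)=0$, and $K_0>0$, such that $\nu^{J_0}(t,-K_0)>D_t-\eta$. By Lemma 3 there is $\varrho\in(0,\min(K_0,t))$ such that
$$\nu^J(u,y)>D_t-\eta\quad\text{whenever}\quad\sup_{[0,t]}|J-J_0|<\varrho,\quad t-\varrho<u\le t,\quad|y+K_0|<\varrho . \tag{12}$$
The law of $J$ has full support and is carried by $\gamma$-Hölder paths. For some $M$, the event
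$$\mathcal E=\Big\{\sup_{[0,t]}|J-J_0|<\varrho,\ [J]_t\le M\Big\}$$
therefore has positive probability.

We next choose the final fall. Take $\varphi$ with $\Phi(\mathcal I\varphi)\ge1$ and $\frac12\|\varphi\|_2^2\le c_H+\eta$. Replacing $\varphi$ by $|\varphi|$ raises $\mathcal I\varphi$, so we may assume $\varphi\ge0$. Put
$$\varphi_1=\varphi+\eta\varphi_*,\qquad F=\mathcal I\varphi_1,\qquad g(\sigma)=\eta n_H\sigma^\gamma/8 .$$
Fix $N\ge1$ with $P(B_\sigma<g(\sigma)\ \forall\sigma\ge N)\ge1-\eta$. By monotonicity, $\Phi_N(F)\ge1$.

Define $T_x$ by
$$n_H\int_0^{T_x}u^{H-1/2}\varphi_1(u)\,du=K_0x .$$
Then $T_x\to\infty$, and (11) gives $T_x=O(x^{1/\gamma})=o(x^2)$. The profile $G_x=\mathcal I(\varphi_1\mathbf 1_{[0,T_x]})$ is nondecreasing and equals $K_0x$ beyond $T_x$. It converges to $F$ on $[0,N]$ with bounded Hölder seminorm. By (11),
$$G_x(\sigma)\ge\min(2g(\sigma),K_0x)\qquad(\sigma\ge1).$$

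Represent $s\mapsto X(t)-X(t-s)$ as $\mathcal I$ of a white noise. Shift this noise by $\kappa^{-1}x^{2H}(\varphi_1\mathbf 1_{[0,T_x]})(x^2\,\cdot)$. This adds to $J$ a nondecreasing function $S_x$ that vanishes before $t-T_x/x^2$ and satisfies
$$S_x(t)-S_x(t-s)=G_x(x^2s)/x,\qquad\|S_x\|\le\kappa^{-1}x^{2H-1}\|\varphi_1\|_2 .$$

We apply Lemma 5 to the inputs $J+S_x$ with $J\in\mathcal E$, taking $K=\varrho/4$. For a small fixed $b$ and $0\le\sigma\le bx^2$, their profiles satisfy
$$f_t^x(\sigma)\ge e^{-\alpha T_x/x^2}G_x(\sigma)-2Mx^{1-2\gamma}\sigma^\gamma,\qquad|f_t(b)-K_0|\le2Mb^\gamma+o(1).$$
The first inequality gives (a). It also gives (b) once $2Mb^\gamma\le K_0/2$.

At the time $u$ of lag $b$, the shift has not yet begun. Decreasing $b$ if necessary, the second inequality shows that $|Y|\le K$ corresponds to $|V_u+K_0|<\varrho$, with $u>t-\varrho$. So (12) gives (c) with $D=D_t-\eta$. Decrease $b$ further so that $P(\max_{[0,b]}|B|\ge K)\le\eta$.

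Lemma 5 now shows that, for all large $x$,
$$R(t)>(D_t-\eta)(1-3\eta)\,x\qquad\text{on }\mathcal E+S_x .$$
The probability of $\mathcal E$ does not depend on $x$. Using (4) and letting $\theta\downarrow1$, we obtain
$$\liminf_{y\to\infty}y^{-(4H-2)}\log\mathbb P(R(t)>y)\ \ge\ -\frac{\|\varphi_1\|_2^2}{2\kappa^2\big((D_t-\eta)(1-3\eta)\big)^{4H-2}} .$$
Finally, $\|\varphi_1\|_2\le\sqrt{2c_H+2\eta}+\eta\|\varphi_*\|_2$. Letting $\eta\to0$ proves (3). ∎
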